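# UNIVERSAL LIMITS OF INSIDER TRADING EQUILIBRIA UNDER SMALL TRADING MECHANISMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insider trades $d$ assets during $n$ rounds with competitive market makers, through a general noisy mechanism. We assume that his trade and his influence on the public signal in one round tend to zero, that he can abstain or trade in any direction, and that an information bound of Barankin type converges to a positive definite quadratic form $B$. We prove that all exact and asymptotic equilibria have the same limit. The profit converges to the maximal covariance between the law of the assets and $\mathcal N(0,B)$. The price process converges to the associated martingale of maximal variation, which for one asset does not depend on the mechanism. The law of the assets is any square-integrable law when the action of the insider determines his trade; otherwise we require a stretched exponential moment and an influence $o(1/\log n)$. In Kyle's model, with a smooth positive noise density that dominates its derivatives and with orders capped at $n^{-\alpha}$, $\frac1{2j+2}<\alpha<\frac1{2j}$, the matrix $B$ is the $j$-th Bhattacharyya bound of the noise, and it is never the covariance of the noise. We also treat Glosten–Milgrom markets with rare informed arrivals, and Gaussian noise under a suitable cap.

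*Key words and phrases.* Insider trading, maximal variation of martingales, optimal transport, Bhattacharyya bounds.

## 1. Introduction

This paper concerns the behaviour, for large $n$, of markets in which an insider who knows the liquidation value $L\in\mathbb R^d$ of $d$ assets maximizes

$$\frac1{\sqrt n}\,\mathbb E\Big[\sum_{k=1}^n\langle q(a_k,y_k),L-P_k\rangle\Big].\tag{1}$$

Here $a_k$ is his hidden action in round $k$, $y_k$ is a noisy public signal of this action, and $q(a_k,y_k)$ is the vector of quantities that he buys. The price $P_k$ is the expectation of $L$ that competitive market makers compute from $y_1,\dots,y_k$. The models of Kyle [16] and of Glosten and Milgrom [13], with a strategic insider, have this form. We ask whether equilibrium prices have a limit, and which features of the trading mechanism this limit retains.

For zero-sum markets, in which the insider faces a strategic opponent, the answer comes from the problem of maximal variation of martingales of Mertens and Zamir [19]. De Meyer [10] proved that with one asset the price converges to a *continuous martingale of maximal variation* that does not depend on the mechanism. Gensbittel [12] treated several assets and identified the limit as a covariance control problem. When the gain of one round is the maximal covariance with a fixed centered law of covariance $B$, the value of his problem is $C(\mu,\mathcal N(0,B))$, where $\mu$ is the law of $L$ and

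$$C(\mu,\mu')\triangleq\max\{\mathbb E\langle U,U'\rangle:\ [\![U]\!]=\mu,\ [\![U']\!]=\mu'\}.$$

In these games the equilibrium price solves a maximization problem by construction.

Competitive markets have no such structure. Their equilibria are fixed points, and convergence has been studied for selected equilibria. Kyle [16] proved it for linear equilibria with Gaussian data, and Choi and Larsen [9] did so with several insiders. The continuous-time equilibrium for a general law $\mu$ is due to Back [1], and to Back, Cocquemas, Ekren and Lioui [3] for several assets. Appendix D of [22] constructs one sequence of approximate equilibria, with Gaussian noise, whose profit converges to that of Back. For Glosten–Milgrom markets with Poisson noise, particular sequences are analysed by Back and Baruch [2], Çetin and Xing [8], and Li and Xing [17]. Kühn and Lorenz [15] prove existence in finite Kyle games and show that mixed strategies may be needed. Qiao and Zhang [20] obtain uniqueness over a short horizon in continuous time.

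We prove that *every* equilibrium asymptotically solves the problem of maximal variation, for a general class of mechanisms in which the insider is small in each round. The limit depends on the mechanism through one matrix $B$. This matrix is a bound from the theory of unbiased estimation, and it need not be the covariance of the noise trades.

**The market.** A *mechanism* consists of standard Borel spaces $A$ (actions) and $Y$ (signals), a probability $\nu$ on $Y$, a Borel function $\rho>0$ on $A\times Y$, and a bounded Borel function $q:A\times Y\to\mathbb R^d$. Under action $a$ the signal has density $\rho(a,\cdot)$ with respect to $\nu$, and the expected trade is $\bar q(a)\triangleq\int q(a,y)\rho(a,y)\nu(dy)$.

Let $\mu$ have a finite second moment, and write $h_k=(y_1,\dots,y_k)$. A *strategy* $\sigma$ is a sequence of Borel kernels $\sigma_k(da\mid v,h_{k-1})$, where $v$ is the value of $L$. Further private memory would add nothing, since replacing a strategy by the conditional laws of $a_k$ given $(L,h_{k-1})$ preserves the law of each $(L,h_k,a_k)$. Market makers who expect $\sigma$ quote the Bayes price

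$$p^\sigma_k(h_k)\triangleq\frac{\int v\,\Lambda_k(v,h_k)\,\mu(dv)}{\int\Lambda_k(v,h_k)\,\mu(dv)},\qquad \Lambda_k(v,h_k)\triangleq\prod_{i\le k}\int\rho(a,y_i)\,\sigma_i(da\mid v,h_{i-1}).$$

Let $\Pi_n(\tau,\sigma)$ be the payoff (1) when the insider plays $\tau$ and $P_k=p_k^\sigma(h_k)$. The strategy $\sigma$ is an *$\varepsilon$-equilibrium* if $\Pi_n(\tau,\sigma)\le\Pi_n(\sigma,\sigma)+\varepsilon$ for all $\tau$. A sequence $(\sigma^n)$ is an *asymptotic equilibrium* if $\sigma^n$ is an $\varepsilon_n$-equilibrium of the $n$-round market and $\varepsilon_n\to0$. No linearity, monotonicity or Markov property is imposed.

**Assumptions on the mechanisms.** The mechanism may depend on $n$, and we usually omit this index. Let $\mathcal Z$ be the space of finitely supported signed measures on $A$ with total mass zero, with the total variation norm $\|m\|$. For a measure $m$ on $A$ put $\rho_m\triangleq\int\rho(a,\cdot)m(da)$ and $\bar q(m)\triangleq\int\bar q\,dm$. For $z\in\mathbb R^d$ define

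$$J_z(m)\triangleq2\langle z,\bar q(m)\rangle-\|\rho_m\|^2_{L^2(\nu)},\qquad b_n(z)\triangleq\sup\{J_z(m):\ m\in\mathcal Z,\ \|m\|\le\sqrt n\}.\tag{2}$$

We assume that there are $c\in(0,1]$ and positive sequences $\eta_n\to0$ and $\ell_n\to0$ with the following properties.

- **(A1)** $|\rho-1|\le\eta_n$.
- **(A2)** $|q|\le\ell_n$. Some action $a^0$ has $q(a^0,\cdot)=0$. For each unit vector $z$, some action $a$ has $\langle z,\bar q(a)\rangle\ge c\,\ell_n$.
- **(A3)** $b_n(z)\to\langle z,Bz\rangle$ for all $z$, where $B$ is symmetric and positive definite.
- **(A4)** Either (i) $q(a,y)$ does not depend on $y$, or (ii) $\eta_n\log n\to0$ and $\int\exp(|v|^\kappa)\mu(dv)<\infty$ for some $\kappa>0$.

**Remark 1.1.** *Without the constraint on $\|m\|$, the supremum in (2) is Barankin's bound [5] for the variance of an unbiased estimator of the trade $\langle z,\bar q(a)\rangle$ based on one signal. The constraint appears because the insider can only perturb a mixed action by $m/\sqrt n$. Replacing $\sqrt n$ by $t\sqrt n$ turns $b_n(z)$ into $t^2b_n(z/t)$. Thus A3 asks that the bound be insensitive to constant factors in the constraint, which excludes the scales at which it passes from one value to another.*

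There are two main examples.

In the *Kyle market* with noise density $f$ and cap $\ell_n$, the action is an order $a$ with $|a|\le\ell_n$. The signal is the order flow $y=a+\xi$, where $\xi$ has density $f$, and $q(a,y)=a$. In the usual continuous-time units the cap is a bound $\sqrt n\,\ell_n$ on the speed of trading.

In the *Glosten–Milgrom market*, $A=Y$ is a finite subset of $\mathbb R^d$ containing $0$, with $0$ interior to its convex hull, and $\nu$ has full support. With probability $\ell_n\in(0,1)$ the order of the insider is executed, and otherwise a noise order of law $\nu$ is executed. The signal is the executed order, and $q(a,y)$ is the conditional expectation of the insider's trade.

**Main results.** We first describe the limit.

**Definition 1.2.** *Let $W$ be a Brownian motion with covariance matrix $B$, and let $T$ be the Brenier map from $\mathcal N(0,B)$ to $\mu$. Set*

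$$X_t\triangleq\mathbb E[T(W_1)\mid W_s,\ s\le t],\qquad t\in[0,1].$$

*For $g\in L^2(\nu;\mathbb R^d)$ let $\bar g(a)\triangleq\int g\,\rho(a,\cdot)\,d\nu$ and*

$$\operatorname{bias}(g)\triangleq\sup_{a,a'}|(\bar g-\bar q)(a)-(\bar g-\bar q)(a')|.$$

*A sequence $(g_n)$ is an* efficient statistic *if*

$$\int g_n\,d\nu=0,\qquad\sup|g_n|=o(\sqrt n),\qquad\int g_ng_n^T\,d\nu\to B,\qquad\operatorname{bias}(g_n)=o(n^{-1/2}).$$

The process $X$ is the price process of [1, 3], also known as a Bass martingale [4]. For $d=1$ its law does not depend on $B$, and it is the martingale of De Meyer.

**Theorem 1.3.** *Assume A1–A4. Let $(\sigma^n)$ be an asymptotic equilibrium and $(P_k)$ its price process.*

1. *$\Pi_n(\sigma^n,\sigma^n)\to C(\mu,\mathcal N(0,B))$.*
2. *$(L,(P_{\lfloor nt\rfloor})_{t\in[0,1]})$ converges in law to $(X_1,X)$, for the Skorokhod topology.*
3. *Efficient statistics exist. For each of them, the convergence in 2 holds jointly with that of $(S_{\lfloor nt\rfloor})_{t\in[0,1]}$ to $W$, where*
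$$S_k\triangleq n^{-1/2}\sum_{i\le k}\big(g_n(y_i)-\mathbb E[g_n(y_i)\mid h_{i-1}]\big).$$

The proof matches two bounds. Proposition 3.2 shows that no strategy earns more than $C(\mu,\mathcal N(0,B))+o(1)$ against its own Bayes prices. It follows the pattern of the upper bound in [12], with the efficient statistic as dual martingale. Proposition 3.3 shows that the insider can earn this amount against the Bayes prices of *any* strategy.

The second bound is the difficult one. To use all the information capacity of the mechanism, the insider may have to randomize over a total volume much larger than $\sqrt n$. He does so off the equilibrium path, where prices need not be a martingale and may fluctuate wildly. We show that an additional contrarian trade always pays for the cost of these fluctuations. The use of uninformed trades to discipline a pricing rule is similar in spirit to the quasi-arbitrage argument of Huberman and Stanzl [14].

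We next compute $B$ in Kyle's model. Call a density $f$ *regular* if it is positive, of class $C^\infty$, and $|\partial^\beta f|\le K_\beta f$ for every multi-index $\beta$. Logistic, Student and Cauchy densities are regular. Put

$$s_\beta\triangleq(-1)^{|\beta|}\frac{\partial^\beta f}{f},\qquad I_j\triangleq\Big(\int s_\beta s_{\beta'}f\,dy\Big)_{1\le|\beta|,|\beta'|\le j}.$$

The *$j$-th Bhattacharyya bound* $B_j$ is the $d\times d$ block of $I_j^{-1}$ indexed by $|\beta|=|\beta'|=1$ (see [6]). In particular $B_1$ is the inverse of the Fisher information.

**Theorem 1.4.** *Consider the Kyle market with a regular noise density and any $\mu$ with finite second moment. Let $j\ge1$ and suppose that*

$$\sqrt n\,\ell_n^{\,j}\to\infty\qquad\text{and}\qquad\sqrt n\,\ell_n^{\,j+1}\to0.$$

*Then asymptotic equilibria exist, and all of them satisfy the conclusions of Theorem 1.3 with $B=B_j$. The matrices $B_j$ are nondecreasing in $j$. If $f$ has a finite second moment, then $B_j\le\operatorname{cov}(f)$ and $B_j\ne\operatorname{cov}(f)$ for every $j$.*

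Replacing the noise by its Brownian limit therefore gives the wrong matrix, even though the bound $\sqrt n\,\ell_n$ on the speed of trading tends to infinity. With one asset and $\ell_n=n^{-\alpha}$, the limit price is the same on all the intervals $\frac1{2j+2}<\alpha<\frac1{2j}$, whereas the limit profit $\sqrt{B_j}\,C(\mu,\mathcal N(0,1))$ is a step function of $\alpha$. Section 4.2 exhibits infinitely many distinct steps. In the two remaining examples the covariance of the noise is the right matrix.

**Theorem 1.5.** *Suppose that $\sqrt n\,\ell_n\to\infty$. In each of the following cases asymptotic equilibria exist, and all of them satisfy assertions 1 and 2 of Theorem 1.3.*

1. *The Glosten–Milgrom market, with $B=\operatorname{cov}(\nu)$, if $\ell_n\log n\to0$ and $\int\exp(|v|^\kappa)\mu(dv)<\infty$ for some $\kappa>0$.*
2. *The Kyle market with standard Gaussian noise, with $B$ the identity, if $n\ell_n^4\to0$. Here $\mu$ is any law with finite second moment.*

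We do not treat uncapped orders or the critical exponents $\alpha=1/(2j)$, and we make no claim about convergence of the strategies.

Section 2 studies Bayes prices and the function $b_n$. Section 3 proves Theorem 1.3, and Section 4 proves Theorems 1.4 and 1.5. The appendix recalls classical results and proves two technical lemmas.

**Glossary of notations.**

- $[\![U]\!]$ is the law of $U$, and $\|U\|_2$ is its $L^2$ norm.
- $\mathcal F_k\triangleq\sigma(h_k)$, $t_k\triangleq k/n$ and $\Delta U_k\triangleq U_k-U_{k-1}$.
- A *mixture* is a density $\rho_\chi$, where $\chi$ is a probability on $A$.
- $C_b^\infty$ is the set of bounded smooth functions with bounded derivatives of all orders.
- $K$ is a constant independent of $n$, which may change from line to line.

In Sections 2 and 3 we assume A1–A4 and take $n$ so large that $\eta_n\le1/2$.

## 2. Properties of the discrete-time market

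### 2.1. Properties of the prices

The following lemma contains all that the lower bound uses about the beliefs of the market makers. It holds after every history.

**Lemma 2.1.** *Let $\sigma$ be a strategy, $h\in Y^{k-1}$ and $\Delta p(y)\triangleq p_k^\sigma(h,y)-p_{k-1}^\sigma(h)$. For all mixtures $\rho'$ and $\rho''$,*

$$\Big|\int\Delta p\,\rho'\,d\nu\Big|\le4\eta_n\int|\Delta p|\,\rho''\,d\nu.\tag{3}$$

*Moreover $|p_k^\sigma|\le e^{3\eta_nn}\|L\|_2$, and under A4(ii), $|p_k^\sigma|\le Kn^{1/\kappa}$.*

*Proof.* The predictive density $\bar\rho(y)=\int\Lambda_k(v,h,y)\mu(dv)/\int\Lambda_{k-1}(v,h)\mu(dv)$ is a mixture, and $\int\Delta p\,\bar\rho\,d\nu=0$ by Bayes' formula. Inequality (3) follows from $|\rho'-\bar\rho|\le2\eta_n\le4\eta_n\rho''$.

The posterior law has a density with respect to $\mu$ bounded by $\big(\frac{1+\eta_n}{1-\eta_n}\big)^n\le e^{3\eta_nn}$. Hence, for every $r\ge0$,

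$$|p_k^\sigma|\le r+e^{3\eta_nn}\int_{|v|>r}|v|\,\mu(dv).$$

The first bound is the case $r=0$. Under A4(ii) the integral is at most $Ke^{-r^\kappa/2}$, and we take $r=(3n)^{1/\kappa}$. □

### 2.2. Properties of the function $b_n$

Every $m\in\mathcal Z$ is $\|m\|/2$ times a difference of two probabilities. Therefore, for $g\in L^2(\nu;\mathbb R^d)$,

$$\Big|\int g\,\rho_m\,d\nu-\bar q(m)\Big|\le\tfrac12\|m\|\operatorname{bias}(g).\tag{4}$$

Inserting this in (2) and completing the square, we obtain

$$b_n(z)\le\int\langle z,g\rangle^2d\nu+|z|\sqrt n\,\operatorname{bias}(g).\tag{5}$$

The next lemma produces a statistic for which (5) is asymptotically an equality, and which the insider can generate by perturbing his action.

**Lemma 2.2.** *There are $m_n=(m_n^1,\dots,m_n^d)\in\mathcal Z^d$ with $\|m_n^i\|=o(\sqrt n)$ such that $g_n\triangleq(\rho_{m_n^i})_{i\le d}$ is an efficient statistic and*

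$$H_n\triangleq\int\bar q(a)\,m_n(da)^T\longrightarrow B.$$

*Proof.* Fix a vector $e_i$ of the canonical basis, and let

$$\phi_n(t)\triangleq\sup\{J_{e_i}(m):\|m\|\le t\sqrt n\}=t^2b_n(e_i/t).$$

This function is concave and nondecreasing, and $\phi_n(t)\to B_{ii}$ for each $t>0$. A diagonal argument gives positive numbers $\lambda=\lambda_n\to0$ such that $\phi_n(2\lambda)-\phi_n(\lambda)\le\lambda^2/2$ for large $n$. By concavity,

$$\phi_n(t)-\lambda t\le\phi_n(\lambda)-\tfrac32\lambda^2\qquad\text{for all }t\ge2\lambda.$$

Consider $\Phi(m)\triangleq J_{e_i}(m)-\lambda\|m\|/\sqrt n$ on $\mathcal Z$. Its supremum is finite and at least $\phi_n(\lambda)-\lambda^2$. Let $m_n^i$ attain this supremum within $\lambda^2/(4n)$. The last display forces $\|m_n^i\|<2\lambda\sqrt n$.

Let $m'=\delta_a-\delta_{a'}$, so that $\|m'\|\le2$ and $|\rho_{m'}|\le1$. Put $s=\lambda/\sqrt n$ and $e=\langle e_i,\bar q(m')\rangle-\int g_n^i\rho_{m'}d\nu$. Then

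$$\frac{s^2}4\ge\Phi(m_n^i+sm')-\Phi(m_n^i)\ge2se-s^2-2s^2,$$

so $e\le2s$. Since $a$, $a'$ and $i$ are arbitrary, $\operatorname{bias}(g_n)=o(n^{-1/2})$. Also $\int g_n\,d\nu=0$, and $|g_n^i|\le\eta_n\|m_n^i\|$ because $m_n^i$ has mass zero.

Let $G_n=\int g_ng_n^Td\nu$. By (4), $H_n-G_n\to0$. By (5), $b_n(z)\le\langle z,G_nz\rangle+o(1)$. The measure $\langle z,m_n\rangle$ is admissible in (2) for large $n$, and it gives the reverse inequality. Hence A3 implies $G_n\to B$. □

## 3. Convergence of the equilibria

A *$B$-array* is a family of $\mathbb R^d$-valued martingale differences $(\gamma_k)_{k\le n}$, one for each $n$, such that $|\gamma_k|/\sqrt n$ and $|\mathbb E[\gamma_k\gamma_k^T\mid\mathcal F_{k-1}]-B|$ are bounded, uniformly in $k$, by a deterministic sequence tending to zero. We write $S_k=n^{-1/2}\sum_{i\le k}\gamma_i$. The following standard lemma is proved in Section 5.2.

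**Lemma 3.1.** *For a $B$-array, $(S_{\lfloor nt\rfloor})_t$ converges in law to $W$, and the variables $|S_n|^2$ are uniformly integrable. If $\varphi\in C_b^\infty$ and $u(t,s)\triangleq\mathbb E[\varphi(s+W_1-W_t)]$, then*

$$u(t_k,S_k)=u(0,0)+\sum_{i\le k}\langle\nabla u(t_{i-1},S_{i-1}),\Delta S_i\rangle+R_k,\qquad\mathbb E\max_{k\le n}|R_k|\to0.$$

### 3.1. The upper bound

**Proposition 3.2.** *Let $(\sigma^n)$ be any sequence of strategies and $(g_n)$ an efficient statistic. Under $\sigma^n$, the variables $\gamma_k=g_n(y_k)-\mathbb E[g_n(y_k)\mid\mathcal F_{k-1}]$ form a $B$-array, and*

$$\Pi_n(\sigma^n,\sigma^n)=\mathbb E\langle L,S_n\rangle+o(1)\le C(\mu,\mathcal N(0,B))+o(1).$$

*Proof.* The conditional density of $y_k$ given $\mathcal F_{k-1}$ is a mixture, so it is within $\eta_n$ of $1$. The conditional mean of $g_n(y_k)$ is thus $O(\eta_n)$ and its conditional covariance is $B+o(1)$, uniformly. This proves the first assertion.

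Here $P_k=\mathbb E[L\mid\mathcal F_k]$ is a martingale, so $\sum_k\mathbb E|\Delta P_k|\le\sqrt n\|L\|_2$. Replacing $P_k$ by $P_{k-1}$ in (1) therefore changes the payoff by at most $\ell_n\|L\|_2$. Conditioning on $(L,h_{k-1},a_k)$ gives

$$\mathbb E\langle q(a_k,y_k)-g_n(y_k),L-P_{k-1}\rangle=\mathbb E\langle(\bar q-\bar g_n)(a_k),L-P_{k-1}\rangle.$$

The function $\bar q-\bar g_n$ is within $\operatorname{bias}(g_n)$ of a constant, and $L-P_{k-1}$ is centered. The right side is thus at most $\operatorname{bias}(g_n)\|L\|_2$ in absolute value. Finally $\mathbb E\langle g_n(y_k),L-P_{k-1}\rangle=\mathbb E\langle\gamma_k,L\rangle$. Summing over $k$ proves the equality.

By Lemma 3.1, every limit point of $[\![(L,S_n)]\!]$ is a coupling of $\mu$ and $\mathcal N(0,B)$, and the variables $\langle L,S_n\rangle$ are uniformly integrable. This proves the inequality. □

### 3.2. The lower bound and the contrarian deviation

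**Proposition 3.3.** *For any sequence of strategies $(\sigma^n)$,*

$$\liminf_{n\to\infty}\ \sup_\tau\Pi_n(\tau,\sigma^n)\ge C(\mu,\mathcal N(0,B)).$$

Throughout this subsection $P_k=p_k^{\sigma^n}(h_k)$, and $m_n$, $g_n$, $H_n$ are given by Lemma 2.2.

**The target.** Fix $\delta\in(0,1)$. Choose a finite Borel partition $(E_i)$ of $\mathbb R^d$ with $\mu(E_i)>0$ such that $\|\psi(L)-L\|_2\le\delta$, where $\psi\triangleq\sum_iv_i\mathbb 1_{E_i}$ and $v_i\triangleq\mathbb E[L\mid L\in E_i]$. Define

$$w_i(s)\triangleq(1-\delta)\,\mathbb P\big(T(\sqrt{1-\delta^2}\,s+\delta W_1)\in E_i\big)+\delta\mu(E_i),\qquad u_i(t,s)\triangleq\mathbb E[w_i(s+W_1-W_t)].$$

The functions $w_i$ are in $C_b^\infty$, their sum is $1$, and they are bounded below by $w_*\triangleq\delta\min_i\mu(E_i)$. Moreover $u_i(0,0)=\mu(E_i)$. Gaussian integration by parts and Gaussian regression give, for every $t$,

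$$\sum_i\langle v_i,B\,\mathbb E\nabla u_i(t,W_t)\rangle=\sum_i\langle v_i,\mathbb E[W_1w_i(W_1)]\rangle=C_\delta,\tag{6}$$

where

$$C_\delta\triangleq(1-\delta)\sqrt{1-\delta^2}\;\mathbb E\langle\psi(T(W_1)),W_1\rangle\underset{\delta\to0}{\longrightarrow}C(\mu,\mathcal N(0,B)).$$

From now on constants may depend on $\delta$ and on the partition.

**The deviation.** We define by induction a strategy $\tau$, which depends on $L$ only through its cell, and an auxiliary process $S$ with $S_0=0$. All expectations below are taken under $\tau$. Put

$$\pi_k^i\triangleq\mathbb P(L\in E_i\mid\mathcal F_k),\qquad Q_k\triangleq\mathbb E[L\mid\mathcal F_k]=\sum_i\pi_k^iv_i,\qquad D_k\triangleq Q_k-P_k.$$

Thus $D_k$ is the pricing error of the market makers, and $D_0=0$. Let $\zeta$ be the first $k$ such that $\min_i\pi_k^i<w_*/2$.

Apply A2 to a finite $c/2$-net of the unit sphere. This gives an $\mathcal F_{k-1}$-measurable action $a_k^*$ with $\langle\bar q(a_k^*),D_{k-1}\rangle\ge\frac c2\ell_n|D_{k-1}|$. Let $|m_n|=\sum_i|m_n^i|$, with total mass $\|m_n\|$, and set

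$$\chi_k\triangleq\Big(1-\frac c8\Big)\delta_{a_k^*}+\frac c8\,\frac{|m_n|}{\|m_n\|},\qquad\theta_k^i\triangleq\frac{\nabla u_i(t_{k-1},S_{k-1})}{\pi_{k-1}^i}\,\mathbb 1_{\{k\le\zeta\}}.$$

Since $|\bar q|\le\ell_n$,

$$\langle\bar q(\chi_k),D_{k-1}\rangle\ge\frac c4\,\ell_n|D_{k-1}|.\tag{7}$$

When $L\in E_i$, the insider draws his action in round $k$ from

$$\chi_k+n^{-1/2}\langle\theta_k^i,m_n\rangle.$$

This is a probability for large $n$, because $\theta_k^i$ is bounded and $\|m_n\|=o(\sqrt n)$. We complete the induction by setting

$$\gamma_k\triangleq g_n(y_k)/\rho_{\chi_k}(y_k),\qquad S_k\triangleq S_{k-1}+n^{-1/2}\gamma_k.$$

Since $\sum_iu_i=1$, we have $\sum_i\pi_{k-1}^i\theta_k^i=0$. The conditional density of $y_k$ given $\mathcal F_{k-1}$ is therefore $\rho_{\chi_k}$. It follows that $\gamma_k$ has conditional mean $\int g_n\,d\nu=0$ and conditional covariance $\int g_ng_n^T/\rho_{\chi_k}\,d\nu$, so that $(\gamma_k)$ is a $B$-array. Bayes' formula reads

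$$\pi_k^i=\pi_{k-1}^i+\langle\nabla u_i(t_{k-1},S_{k-1}),\Delta S_k\rangle\,\mathbb 1_{\{k\le\zeta\}}.$$

By Lemma 3.1, $\pi_k^i=u_i(t_k,S_k)-R_k^i$ for $k\le\zeta$, with $\max_k|R_k^i|\to0$ in probability. Since $u_i\ge w_*$,

$$\mathbb P(\zeta\le n)\to0.\tag{8}$$

Write $\Delta p_k(y)=p_k^{\sigma^n}(h_{k-1},y)-P_{k-1}$. The perturbations of $\chi_k$ average to zero over the cells, so they do not affect the expected payment. Consequently

$$\mathbb E\big[\langle q(a_k,y_k),L-P_k\rangle\mid\mathcal F_{k-1}\big]=n^{-1/2}Z_k+U_k,\tag{9}$$

where

$$Z_k\triangleq\sum_i\langle v_i,H_n\nabla u_i(t_{k-1},S_{k-1})\rangle\,\mathbb 1_{\{k\le\zeta\}},$$

$$U_k\triangleq\langle\bar q(\chi_k),D_{k-1}\rangle-\iint\langle q(a,y),\Delta p_k(y)\rangle\,\rho(a,y)\,\nu(dy)\,\chi_k(da).$$

The term $Z_k$ is the gain from information, and it does not involve the prices. The term $U_k$ is the gain from the pricing error minus the cost of price impact. The key step is that these terms cannot add up to a significant loss.

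**Lemma 3.4.** *There are deterministic integers $N=N_n\le n$ with $N/n\to1$ such that, for large $n$,*

$$\sum_{k\le N}\mathbb E\,U_k\ge-K\ell_n\sqrt n.$$

*Proof.* Put

$$x_k\triangleq\mathbb E|D_k|,\qquad\Sigma_N\triangleq\sum_{k<N}x_k,\qquad\Xi_N\triangleq\sum_{k\le N}\mathbb E|\Delta P_k|.$$

Since $Q$ is a martingale, $\sum_k\mathbb E|\Delta Q_k|\le\sqrt n\|L\|_2$.

*Choice of $N$.* Let $\omega=1$ under A4(i), and $\omega=n^{-1/2}$ under A4(ii). Let $N$ be the largest integer not exceeding $n$ such that

$$x_N\le\omega(1+\Sigma_N).\tag{10}$$

It exists because $x_0=0$. For $N<k\le n$ we have $1+\Sigma_{k+1}>(1+\omega)(1+\Sigma_k)$. Hence

$$(1+\omega)^{n-N}\le1+(n+1)\max_kx_k.$$

The process $Q$ is bounded. By the price bounds of Lemma 2.1, $n-N$ is $O(\eta_nn+\log n)$ in the first case and $O(\sqrt n\log n)$ in the second. In both cases $N/n\to1$.

*The case A4(i).* Here $q(a,y)=\bar q(a)$. By (3), the double integral in $U_k$ is at most $4\eta_n\ell_n\mathbb E[|\Delta P_k|\mid\mathcal F_{k-1}]$. With (7), this gives

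$$\sum_{k\le N}\mathbb E\,U_k\ge\ell_n\Big(\frac c4\Sigma_N-4\eta_n\Xi_N\Big).$$

From $|\Delta P_k|\le|D_k|+|D_{k-1}|+|\Delta Q_k|$ and (10) we get $\Xi_N\le3\Sigma_N+1+\sqrt n\|L\|_2$. The claim follows as soon as $12\eta_n\le c/4$.

*The case A4(ii).* Now we only have

$$\sum_{k\le N}\mathbb E\,U_k\ge\ell_n\Big(\frac c4\Sigma_N-\Xi_N\Big),\tag{11}$$

and we need a better bound on $\Xi_N$. It comes from the fact that $D$ is almost a martingale. Indeed, by (3),

$$\big|\mathbb E[\Delta D_k\mid\mathcal F_{k-1}]\big|\le4\eta_n\,\mathbb E[|\Delta P_k|\mid\mathcal F_{k-1}].\tag{12}$$

Define $F$ on $\mathbb R$ by $F(0)=F'(0)=0$ and $F''(x)=(n^{-1/2}+|x|)^{-1}$. By Lemma 2.1, on the range of the coordinates of $D$ we have $|F'|\le K\log n$ and $0\le F(x)\le K|x|\log n$. For real $x$ and $h$, put $w=n^{-1/2}+|x|+|h|$. Then

$$F(x+h)-F(x)-F'(x)h\ge\frac{h^2}{2w}\qquad\text{and}\qquad|h|\le\frac{\lambda w}2+\frac{h^2}{2\lambda w}$$

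for every $\lambda\in(0,1]$. Combining these inequalities gives

$$|h|\le\lambda(n^{-1/2}+|x|)+\frac2\lambda\big(F(x+h)-F(x)-F'(x)h\big).$$

Apply this to each coordinate of $(D_{k-1},\Delta D_k)$, take expectations, and sum over the coordinates and over $k\le N$. The terms in $F$ telescope. Using (12) and (10), we obtain

$$\Xi_N\le\sqrt n\|L\|_2+d\lambda(\sqrt n+\Sigma_N)+\frac{K\log n}\lambda\Big(\frac{1+\Sigma_N}{\sqrt n}+\eta_n\Xi_N\Big).$$

Take $\lambda=c/(16d)$. Since $\eta_n\log n\to0$, for large $n$ the total coefficient of $\Xi_N$ on the right is at most $1/2$, and that of $\Sigma_N$ is at most $c/8$. Thus $\Xi_N\le K\sqrt n+\frac c4\Sigma_N$, and (11) proves the claim. □

*Proof of Proposition 3.3.* Let the insider follow $\tau$ up to round $N$ and play $a^0$ afterwards. By (9) and Lemma 3.4, his payoff is at least

$$\frac1n\sum_{k\le N}\mathbb E\,Z_k-K\ell_n.$$

We know that $H_n\to B$ and $N/n\to1$, and that $S$ converges in law to $W$. Since the functions $\nabla u_i$ are bounded and continuous, (6) and (8) show that this quantity tends to $C_\delta$. Let $\delta\to0$. □

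### 3.3. Convergence of the prices

*Proof of Theorem 1.3.* Assertion 1 follows from Propositions 3.2 and 3.3. Efficient statistics exist by Lemma 2.2. Fix one, and work under $\sigma^n$ with the array of Proposition 3.2.

By assertion 1, $\mathbb E\langle L,S_n\rangle\to C(\mu,\mathcal N(0,B))$. Every limit point of $[\![(L,S_n)]\!]$ is therefore an optimal coupling. By Theorem 5.1, $(L,S_n)$ converges in law to $(T(W_1),W_1)$.

Given $\delta>0$, choose $\varphi\in C_b^\infty(\mathbb R^d;\mathbb R^d)$ with $\|T(W_1)-\varphi(W_1)\|_2<\delta$. Then $\|L-\varphi(S_n)\|_2<\delta$ for large $n$, and Doob's inequality gives

$$\mathbb E\max_k\big|P_k-\mathbb E[\varphi(S_n)\mid\mathcal F_k]\big|\le2\delta.$$

Apply Lemma 3.1 to the coordinates of $\varphi$. It gives

$$\mathbb E[\varphi(S_n)\mid\mathcal F_k]-u(t_k,S_k)=\mathbb E[R_n\mid\mathcal F_k]-R_k.$$

The maximum over $k$ of the norm of the right side tends to $0$ in probability, by Doob's weak inequality.

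The triple formed by $\varphi(S_n)$ and the step processes associated with $u(t_k,S_k)$ and $S_k$ converges in law to $(\varphi(W_1),(u(t,W_t))_t,W)$. Finally $\mathbb E\sup_t|u(t,W_t)-X_t|\le2\delta$. Since $\delta$ is arbitrary, the approximation theorem for weak convergence [7, Theorem 3.2] gives assertions 2 and 3. □

## 4. Characterization of the limit in classical markets

In all the examples, existence of asymptotic equilibria comes from the next lemma, which is proved in Section 5.2.

**Lemma 4.1.** *Fix $n$ and a mechanism such that $\rho$ and $1/\rho$ are bounded and $\{(\rho(a,\cdot),q(a,\cdot)):a\in A\}$ is totally bounded in $L^1(\nu)$. Then $\varepsilon$-equilibria exist for every $\varepsilon>0$. If $A$, $Y$ and the support of $\mu$ are finite, exact equilibria exist.*

### 4.1. The Kyle market with regular noise

*Proof of Theorem 1.4.* Take $\nu=f\,dy$ and $\rho(a,y)=f(y-a)/f(y)$. The hypotheses imply $\ell_n\to0$, and $\log f$ is Lipschitz. Hence A1 holds with $\eta_n=K\ell_n$. Assumptions A2 and A4(i) are clear. Lemma 4.1 applies because $a\mapsto\rho(a,\cdot)$ is continuous in $L^1(\nu)$.

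The functions $s_\beta$ with $|\beta|\ge1$ are bounded and centered. They are linearly independent, since a linear relation would make the product of the Fourier transform $\hat f$ with a nonzero polynomial vanish. Thus $I_j$ is invertible. Taylor's formula gives, uniformly in $y$ and in $|a|\le1$,

$$\rho(a,y)=1+\sum_{1\le|\beta|\le j}\frac{a^\beta}{\beta!}s_\beta(y)+O(|a|^{j+1}).\tag{13}$$

Let $g=(g^1,\dots,g^d)$ with $g^i\triangleq\sum_\beta(I_j^{-1})_{e_i,\beta}\,s_\beta$. Then

$$\int g^is_\beta\,d\nu=\mathbb 1_{\{\beta=e_i\}}\quad(1\le|\beta|\le j),\qquad\int gg^Td\nu=B_j.\tag{14}$$

By (13), $\bar g(a)=a+O(\ell_n^{j+1})$. Since $\sqrt n\,\ell_n^{j+1}\to0$, inequality (5) yields

$$\limsup_n b_n(z)\le\langle z,B_jz\rangle.$$

For the converse, let $1\le|\beta|\le j$. Monomials are linearly independent on the unit ball, so there is a finitely supported signed measure on this ball whose moments of order at most $j$, including the mass, all vanish, except that of $a^\beta$, which equals $\beta!$. Dilate it by $\ell_n$ and divide it by $\ell_n^{|\beta|}$. The resulting measure $m_\beta\in\mathcal Z$ satisfies

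$$\|m_\beta\|=O(\ell_n^{-j})=o(\sqrt n),\qquad\rho_{m_\beta}=s_\beta+O(\ell_n),\qquad\langle e_i,\bar q(m_\beta)\rangle=\mathbb 1_{\{\beta=e_i\}}.$$

For $m=\sum_{i,\beta}z_i(I_j^{-1})_{e_i,\beta}\,m_\beta$ we get $\bar q(m)=B_jz$ and $\rho_m=\langle z,g\rangle+O(\ell_n)$. Therefore

$$\liminf_nb_n(z)\ge\langle z,B_jz\rangle.\tag{15}$$

This proves A3 with $B=B_j$, and Theorem 1.3 applies. The function $g$ is itself an efficient statistic.

By (14), the statistic $g$ of order $j$ is the orthogonal projection of the one of order $j+1$ on $\mathcal H_j\triangleq\operatorname{span}\{s_\beta:1\le|\beta|\le j\}$. Hence $B_j\le B_{j+1}$.

Suppose now that $f$ has a finite second moment, and let $\bar y$ be its mean. Integration by parts gives $\int\langle e_i,y\rangle s_\beta\,d\nu=\mathbb 1_{\{\beta=e_i\}}$. So $g$ is the projection of $y-\bar y$ on $\mathcal H_j$, and $B_j\le\operatorname{cov}(f)$. If equality held, every coordinate of $y-\bar y$ would lie in $\mathcal H_j$. Each partial derivative of $\hat f$ would then be a polynomial times $\hat f$, and on each line through the origin $\hat f$ would be the exponential of a polynomial. By Theorem 5.3, $f$ would be Gaussian. This is impossible because $\nabla f/f$ is bounded. □

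### 4.2. The logistic case

Let $d=1$ and $f(y)=e^{-y}/(1+e^{-y})^2$. Under $\nu$, the variable $x=\tanh(y/2)$ is uniform on $[-1,1]$, and $y=\log\frac{1+x}{1-x}$. By induction, $s_r$ is a polynomial of degree $r$ in $x$. Hence $\mathcal H_j$ is spanned by the Legendre polynomials $\mathsf P_1(x),\dots,\mathsf P_j(x)$.

Legendre's equation and an integration by parts show that $\int y\,\mathsf P_r\,d\nu$ equals $2/(r(r+1))$ for odd $r$ and $0$ for even $r$. Since $\int\mathsf P_r^2\,d\nu=1/(2r+1)$,

$$B_j=4\sum_{r\le j,\ r\text{ odd}}\Big(\frac1{r^2}-\frac1{(r+1)^2}\Big).$$

Thus $B_1=B_2=3$, $B_3=B_4=3+\frac7{36}$, and $B_j$ tends to $\pi^2/3$, the variance of the noise. If $\mu$ is not a Dirac mass and $\ell_n=n^{-\alpha}$, the limit profit jumps at $\alpha=\frac16,\frac1{10},\frac1{14},\dots$ On the first step the efficient statistic is $3\tanh(y/2)$, so prices are driven by a bounded function of the order flow.

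The variance is recovered when $\ell_n\to0$ more slowly than every power of $n$. Indeed (15) then holds for every $j$, and (5) applies to the statistic $g(y)=y$, whose bias is zero. So A3 holds with $B=\pi^2/3$.

### 4.3. The Glosten–Milgrom market and Gaussian noise

*Proof of Theorem 1.5, case 1.* We have

$$\rho(a,y)=1-\ell_n+\frac{\ell_n\mathbb 1_{\{y=a\}}}{\nu(a)},\qquad q(a,y)=\frac{\ell_n\,a\,\mathbb 1_{\{y=a\}}}{(1-\ell_n)\nu(a)+\ell_n},\qquad\bar q(a)=\ell_na.$$

Assumptions A1, A2 and A4(ii) hold, with $\eta_n$ and the bound on $q$ equal to constant multiples of $\ell_n$.

Let $\bar y$ be the mean of $\nu$. The statistic $g(y)=y-\bar y$ has bias zero, so $b_n(z)\le\langle z,\operatorname{cov}(\nu)z\rangle$ by (5). The measure $m(a)=\ell_n^{-1}\langle z,a-\bar y\rangle\nu(a)$ has norm $o(\sqrt n)$, and it satisfies $\rho_m=\langle z,g\rangle$ and $\bar q(m)=\operatorname{cov}(\nu)z$. Hence equality holds for large $n$, which gives A3. Theorem 1.3 and Lemma 4.1 conclude. □

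*Proof of Theorem 1.5, case 2.* Here $\nu$ is the standard Gaussian law, and $\rho(a,y)=\exp(\langle a,y\rangle-|a|^2/2)$ is unbounded. Put $r_n=4(n\ell_n^2+\log n)^{1/2}$, so that $\ell_nr_n\to0$. Call a signal *large* if $|y|>r_n$. Under any action this has probability at most $Ke^{-r_n^2/4}$. Consider the *merged* mechanism, in which all large signals are identified.

The merged mechanism satisfies A1 with $\eta_n=K\ell_nr_n$. This is clear for the signals that are not large. The probability of a large signal lies between $\nu(|y|>r_n+\ell_n)$ and $\nu(|y|>r_n-\ell_n)$, and the hazard rate of $|y|$ at a point $r$ is at most $1+r$, which gives the bound for the merged signal. Assumptions A2 and A4(i) are clear.

To check A3, apply (5) to $g(y)=y\,\mathbb 1_{\{|y|\le r_n\}}$, whose bias is at most $Ke^{-r_n^2/8}\le Kn^{-2}$. This gives $\limsup b_n(z)\le|z|^2$. Conversely, for $z\ne0$ take $a=\ell_nz/|z|$ and $m=\frac{|z|}{2\ell_n}(\delta_a-\delta_{-a})$. Then $\bar q(m)=z$. Merging decreases $\|\rho_m\|_{L^2(\nu)}$, so

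$$\|\rho_m\|^2_{L^2(\nu)}\le|z|^2\,\frac{\sinh(\ell_n^2)}{\ell_n^2}\longrightarrow|z|^2.$$

Theorem 1.3 and Lemma 4.1 thus apply to the merged market, with $B$ the identity.

It remains to compare the two markets. In either of them, the $\chi^2$ divergence between two mixtures is at most $e^{4\ell_n^2}-1$, because this divergence is jointly convex and decreases under merging. For three mixtures, the Cauchy–Schwarz inequality gives

$$\int\frac{\rho'\rho''}{\bar\rho}\,d\nu=1+\int\frac{(\rho'-\bar\rho)(\rho''-\bar\rho)}{\bar\rho}\,d\nu\le e^{4\ell_n^2}.$$

Let $\mu_k$ be the posterior computed from a strategy $\sigma$. For each $v$, the ratio $d\mu_k/d\mu_{k-1}(v)$ has the form $\rho'(y_k)/\bar\rho(y_k)$, with $\bar\rho$ the predictive density. Under any strategy $\tau$, the conditional density of $y_k$ is a mixture $\rho''$. By induction,

$$\mathbb E_\tau|p_k^\sigma|^2\le\mathbb E_\tau\int|v|^2\mu_k(dv)\le e^{4n\ell_n^2}\|L\|_2^2.$$

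The contribution to $\Pi_n(\tau,\sigma)$ of the event that some signal is large is therefore at most, in absolute value,

$$K\sqrt n\,\ell_n\,e^{2n\ell_n^2}\big(ne^{-r_n^2/4}\big)^{1/2}\le K\ell_n/n,$$

uniformly in $\tau$ and $\sigma$. Outside this event, prices and payoffs are the same in both markets, and they depend only on the restrictions of the strategies to histories without large signals.

Consequently, two sequences of strategies, one in each market, that agree on these histories are simultaneously asymptotic equilibria. Their profits differ by $o(1)$, and the laws of $(L,P_0,\dots,P_n)$ differ by $o(1)$ in total variation. Existence and convergence thus pass from the merged market to the Gaussian one. □

## 5. Appendix

### 5.1. Auxiliary results

**Theorem 5.1** (Brenier; see [21, Theorem 2.12]). *Let $\mu$ and $\mu'$ have finite second moments, with $\mu'$ absolutely continuous. The maximum defining $C(\mu,\mu')$ is attained by a unique joint law. It is the law of $(T(U'),U')$, where $[\![U']\!]=\mu'$ and $T$ is the gradient of a convex function.*

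**Theorem 5.2** (see [11, Theorem 7.1.4]). *Let $S^n$ be square-integrable $\mathbb R^d$-valued martingales starting from $0$. Suppose that the jumps of $S^n$ and of its predictable covariation $\langle S^n\rangle$ are bounded by constants tending to zero, and that $\langle S^n\rangle_t\to tB$ in probability for every $t$. Then $S^n$ converges in law to $W$ for the Skorokhod topology.*

**Theorem 5.3** (Marcinkiewicz; see [18, Chapter 7]). *If a characteristic function on $\mathbb R$ is the exponential of a polynomial, this polynomial has degree at most two.*

### 5.2. Technical proofs

*Proof of Lemma 3.1.* Convergence in law follows from Theorem 5.2. Together with $\mathbb E|S_n|^2\to\operatorname{Tr}B$, it implies the uniform integrability of $|S_n|^2$.

The function $u$ has bounded derivatives of all orders and solves $\partial_tu+\frac12\operatorname{Tr}(B\nabla^2u)=0$. By Taylor's formula at $(t_{k-1},S_{k-1})$,

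$$\Delta R_k=\frac1{2n}\operatorname{Tr}\big(\nabla^2u\,(\gamma_k\gamma_k^T-B)\big)+O\big(n^{-3/2}(1+|\gamma_k|^3)\big).$$

We have $\mathbb E|\gamma_k|^3=o(\sqrt n)$ and $\mathbb E|\gamma_k|^4=o(n)$, uniformly in $k$. The first estimate shows that the sum of the absolute values of the remainders tends to zero in $L^1$. In the main term, replacing $B$ by $\mathbb E[\gamma_k\gamma_k^T\mid\mathcal F_{k-1}]$ changes all partial sums by $o(1)$. What is left is a martingale whose terminal variance is at most $Kn^{-2}\sum_k\mathbb E|\gamma_k|^4=o(1)$. Doob's inequality concludes. □

*Proof of Lemma 4.1.* Suppose first that all the data are finite, and discard the $\nu$-null signals. Represent a strategy by the laws of $(L,h_{k-1},a_k)$, $k\le n$. These families form a compact convex polytope. The probability of every history is bounded away from zero, so the Bayes prices are continuous on the polytope. Hence $\Pi_n(\tau,\sigma)$ is jointly continuous, and it is linear in $\tau$. Kakutani's theorem gives an exact equilibrium. A similar argument appears in [15].

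In the general case, fix $\delta>0$. Choose a Borel retraction $a\mapsto a'$ of $A$ onto a finite subset that changes $\rho(a,\cdot)$ and $q(a,\cdot)$ by at most $\delta$ in $L^1(\nu)$. Choose a finite partition of $Y$ such that the conditional expectations $\tilde\rho(a,\cdot)$ and $\tilde q(a,\cdot)$ of $\rho(a',\cdot)$ and $q(a',\cdot)$ are within a further distance $\delta$. Choose a finite partition of $\mathbb R^d$ such that the conditional expectation $\tilde L$ of $L$ satisfies $\mathbb E|L-\tilde L|\le\delta$.

Let $\sigma$ be an exact equilibrium of the resulting finite market, with prices $\tilde p_k$. Against these prices, with data $(\tilde\rho,\tilde q,\tilde L)$, the insider faces a finite decision problem in which information finer than the cells is useless. So $\sigma$ is optimal in this problem among all strategies.

We now regard $\sigma$ as a strategy in the original market. Below, constants depend on $n$ and on the original data, but not on $\delta$. Both $p_k^\sigma$ and $\tilde p_k$ are bounded by a constant. For each $v$, the two likelihoods $\Lambda_k(v,\cdot)$ are bounded above and below, and they differ by at most $2n\delta$ in $L^1(\nu^{\otimes k})$. Hence $p_k^\sigma-\tilde p_k$ is $O(\delta)$ in $L^1(\nu^{\otimes k})$.

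Under any strategy $\tau$, the law of $h_k$ given $L$ has a bounded density with respect to $\nu^{\otimes k}$. Moreover the laws of the play given $L$ in the two markets differ by $O(\delta)$ in total variation. The two payoffs of $\tau$ therefore differ by $O(\delta)$, uniformly in $\tau$. Thus $\sigma$ is an $O(\delta)$-equilibrium of the original market. □

## References

[1] K. Back. Insider trading in continuous time. *Rev. Financ. Stud.*, 5(3):387–409, 1992.

[2] K. Back and S. Baruch. Information in securities markets: Kyle meets Glosten and Milgrom. *Econometrica*, 72(2):433–465, 2004.

[3] K. Back, F. Cocquemas, I. Ekren, and A. Lioui. Optimal transport and risk aversion in Kyle's model of informed trading. *Preprint*, 2020.

[4] J. Backhoff-Veraguas, M. Beiglböck, M. Huesmann, and S. Källblad. Martingale Benamou–Brenier: a probabilistic perspective. *Ann. Probab.*, 48(5):2258–2289, 2020.

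[5] E. W. Barankin. Locally best unbiased estimates. *Ann. Math. Statist.*, 20(4):477–501, 1949.

[6] A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 8:1–14, 1946.

[7] P. Billingsley. *Convergence of probability measures.* Wiley, second edition, 1999.

[8] U. Çetin and H. Xing. Point process bridges and weak convergence of insider trading models. *Electron. J. Probab.*, 18, 2013.

[9] J. Choi and K. Larsen. Existence and convergence of discrete-time Kyle models with multiple insiders. arXiv:2607.15057, 2026.

[10] B. De Meyer. Price dynamics on a stock market with asymmetric information. *Games Econom. Behav.*, 69(1):42–71, 2010.

[11] S. N. Ethier and T. G. Kurtz. *Markov processes: characterization and convergence.* Wiley, 1986.

[12] F. Gensbittel. Covariance control problems over martingales with fixed terminal distribution arising from game theory. *SIAM J. Control Optim.*, 51(2):1152–1185, 2013.

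[13] L. R. Glosten and P. R. Milgrom. Bid, ask and transaction prices in a specialist market with heterogeneously informed traders. *J. Financ. Econ.*, 14(1):71–100, 1985.

[14] G. Huberman and W. Stanzl. Price manipulation and quasi-arbitrage. *Econometrica*, 72(4):1247–1275, 2004.

[15] C. Kühn and C. Lorenz. Insider trading in discrete time Kyle games. arXiv:2312.00904, 2023.

[16] A. S. Kyle. Continuous auctions and insider trading. *Econometrica*, 53(6):1315–1335, 1985.

[17] C. Li and H. Xing. Asymptotic Glosten Milgrom equilibrium. arXiv:1310.4994, 2013.

[18] E. Lukacs. *Characteristic functions.* Griffin, second edition, 1970.

[19] J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel J. Math.*, 27:252–276, 1977.

[20] B. Qiao and J. Zhang. A new approach for the continuous time Kyle-Back strategic insider equilibrium problem. arXiv:2506.12281, 2025.

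[21] C. Villani. *Topics in optimal transportation.* American Mathematical Society, 2003.

[22] *The price of being right: a quantitative theory of the limits of market efficiency.* arXiv:2612.40434, 2027.
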